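# Trading Marginal Signals for Computation in Ultrahigh-Dimensional Gaussian Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Covariance-assisted screening starts from the marginally informative features and searches for the connected components that contain them. We study the worst-case cost of this search in the Gaussian multiclass model with bounded eigenvalues, allowing correlations that are dense, of arbitrary sign and individually undetectable. Suppose that at most $m$ of the $p$ features are sought, that $a\ge1$ of them have detectable mean differences, and that the components have size at most $m$ and connectivity $\lambda$, a normalized minimum cut of the squared covariances. We recover the features exactly in time $p^{O(D+1)}$ from a sample of size of order
$$\frac m\lambda\left(\sqrt{\frac{\log p}{s}}+\frac{\log p}{s}\right),\qquad s=\min(a+D,m).$$
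If $p\ge m^4$, $a\le m/2$ and $\lambda$ is below an absolute constant, this order is necessary for all statistics that combine the $a$ features with $D$ others at a time. At $s=m$ it is necessary for every method. Marginal signals therefore substitute for computation, but do not lower the order of the minimax sample size. We also show that undetectable correlations can turn an impossible classification problem into one solved in nearly linear time.

**KEY WORDS:** connected components; jointly informative features; low coordinate degree; multiclass discriminant analysis; pooled weak signals; statistical–computational tradeoff.

## 1 Introduction

In gene expression studies, a feature can help to separate disease classes although its mean is the same in all of them, because it is correlated with features whose means differ. Li, Hong and Li (2019) call the two kinds of features jointly informative (JI) and marginally informative (MI). Their multiclass linear discriminant analysis (mLDA) selects MI features by comparing class means, and then looks for JI features in the corresponding connected components of the thresholded sample covariance matrix. Its guarantee requires each edge to carry a covariance that stands out from the noise. The authors leave open the treatment of weak signals that act only through a pooled effect.

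Two basic questions remain. How many observations does the search for JI features require? And what do the MI features contribute to it?

Existing methods for finding components do not answer these questions. Thresholding (Bickel and Levina, 2008; Mazumder and Hastie, 2012; Devijver and Gallopin, 2018) relies on single covariances. Clustering by canonical correlation (Bühlmann et al., 2013) needs groups smaller than the sample. The models of Arias-Castro et al. (2015) and Bunea et al. (2020) impose positive or homogeneous correlations within a group. Sums of squared covariances can test a *given* split of the features (Li and Chen, 2012; Ramdas et al., 2016). The closest algorithm to ours is that of Dewaskar et al. (2023), who iterate such tests to find groups of cross-correlated features. The theory they describe concerns samples much larger than the dimension, and they list the high-dimensional case as open.

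Tradeoffs between time and sample size are known for sparse principal components, where the hidden correlation has rank one (Holtzman et al., 2020; Ding et al., 2024). From that work, and from Alon et al. (1998), we borrow the device of guessing a few members of a hidden set. Classification with rare and weak signals has been studied for independent features (Ingster et al., 2009; Moryoussef and Kipnis, 2026) and for sparse precision matrices (Fan et al., 2013).

We treat Gaussian features with bounded eigenvalues and assume no sparsity, sign pattern or low rank within a component. Under a connectivity condition, we show that the required sample size depends on the number $a$ of detectable MI features and on the search depth $D$ only through $a+D$. One MI feature is thus worth as much as one level of exhaustive search over all $p$ features. The matching lower bound holds for $p\ge m^4$, $a\le m/2$ and $\lambda$ below an absolute constant. It covers all methods when $D\ge m$, and statistics of coordinate degree $D$ (Hopkins, 2018; Kunisky, 2024) otherwise.

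Section 2 describes the procedure and Section 3 states its properties and the lower bounds. Section 4 works through an example, and Section 5 discusses limitations. Conditions and proofs are in the Appendix.

## 2 Screening by Pooled Covariances

### 2.1 Notation

We observe $n$ independent vectors with fixed class labels, $n_k$ of them from class $k$, where
$$X\mid\{Y=k\}\sim N_p(\mu_k,\Sigma),\qquad k=1,\dots,K.$$
Write $\Omega=\Sigma^{-1}$ and $L=\log p$, with $p\ge3$. For a matrix $M$, let $M_{AB}$ be its submatrix with rows $A$ and columns $B$, and put $M_A=M_{AA}$. For a data matrix $Z$, however, $Z_A$ denotes the columns in $A$. The operator and Frobenius norms are $\|M\|$ and $\|M\|_F$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

Throughout, $n_k\ge c_1n$ and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, for known constants $c_1>0$ and $\kappa\ge2$. The letters $C$ and $c$ denote positive constants that depend only on $c_1$ and $\kappa$.

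### 2.2 Seeds and Connectivity

A feature is MI if its class means are not all equal. Let $U$ be the union of those connected components of $\Sigma$ that contain an MI feature. Since $\Sigma$ and $\Omega$ have the same components, every discriminant direction $\Omega(\mu_k-\mu_{k'})$ is supported on $U$. Thus $U$ contains all MI and JI features, and our aim is to recover it.

Put $\tau=4\{\kappa L/(c_1n)\}^{1/2}$. We call feature $j$ a *seed* if $\max_{k,k'}|\mu_{kj}-\mu_{k'j}|>2\tau$. The other features of $U$ may have arbitrarily small mean differences.

For disjoint sets $A$ and $B$, let
$$W(A,B)=\sum_{i\in A}\sum_{j\in B}\Sigma_{ij}^2 .$$
A component $\mathcal C$ is *$\lambda$-connected* if
$$W(A,\mathcal C\setminus A)\ge\lambda\,|A|\,|\mathcal C\setminus A|/|\mathcal C|\qquad\text{for all }A\subseteq\mathcal C. \tag{1}$$
Every component satisfies (1) for some $\lambda>0$. A component of size $m$ whose covariances all have magnitude of order $m^{-1/2}$ has $\lambda$ of constant order.

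### 2.3 Algorithm

Orthonormal within-class contrasts give $n-K$ independent $N_p(0,\Sigma)$ vectors that are independent of the class sample means $\overline X^{(k)}$. Arrange them as the rows of two matrices $Z$ and $\widetilde Z$, each with $N=\lfloor(n-K)/2\rfloor$ rows. Define
$$S=Z'Z/N,\qquad \widetilde S=\widetilde Z'\widetilde Z/N,\qquad \widehat W(A,B)=\langle S_{AB},\widetilde S_{AB}\rangle,$$
so that $\widehat W$ is unbiased for $W$. Let $h(r)=(\sqrt{rL}+L)/N$, and let $C_1$ be a sufficiently large constant depending on $\kappa$.

The operation $\mathrm{Grow}(A)$ repeats
$$A\leftarrow A\cup\{j\notin A:\widehat W(A,\{j\})>C_1h(|A|)\}$$
until $A$ stops changing.

**Screening from seeds.** As in mLDA, let $\widehat A$ contain the features with $\max_{k,k'}|\overline X_j^{(k)}-\overline X_j^{(k')}|>\tau$. Return $\widehat U=\mathrm{Grow}(\widehat A)$.

**Screening by search of depth $D$.** This version takes $m$ and $\lambda$ as inputs. Call a set $T$ *regular* if $\|S_T\|\le8\kappa(1+|T|/N)$.

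1. List all nonempty sets of at most $D$ features. Add $\mathrm{Grow}(A)$ for every $A$ of size $D$, abandoning any run that exceeds size $m$.
2. Retain a listed set $T$ if it is regular and, for every listed set $T^*$,
$$\widehat W(T\cap T^*,T\setminus T^*)\ge\lambda\,|T\cap T^*|\,|T\setminus T^*|/(4|T|). \tag{2}$$
3. Repeatedly output a largest retained set that is disjoint from those already output. Let $\widehat U$ be the union of the output sets that meet $\widehat A$.

**Classification.** Assign a new observation $X$ to the class that minimizes
$$d_k=\|X_{\widehat U}-\overline X^{(k)}_{\widehat U}\|^2-\operatorname{tr}(S_{\widehat U})/n_k. \tag{3}$$
This is the centroid rule with a bias correction, as in Chan and Hall (2009).

## 3 Theoretical properties

The Appendix states three conditions. Condition (A1) is the model of Section 2.1. Condition (A2) says that $U$ has at most $m$ features, includes $a$ seeds, and is $\lambda$-connected across the cuts that keep those seeds together. Condition (A3) says that every component has at most $m$ features and is $\lambda$-connected. Define
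$$\psi(r)=\sqrt{L/r}+L/r,\qquad n^*(r)=m\,\psi(r)/\lambda .$$

**Theorem 1 (Exact screening from seeds).** *Under (A1) and (A2), if $n\ge Cn^*(a)$, then with probability at least $1-Cp^{-3}$ screening from seeds returns $\widehat U=U$ in $O(npm)$ operations.*

This procedure needs no knowledge of $m$, $a$ or $\lambda$. The features outside $U$ may have any dependence among themselves that (A1) allows.

**Theorem 2 (Exact screening by search).** *Under (A1) and (A3), if $1\le D\le m$ and $n\ge Cn^*(D)$, then with probability at least $1-Cp^{-2}$ the search of depth $D$ outputs exactly the connected components of $\Sigma$. If (A2) also holds, then $\widehat U=U$ with probability at least $1-Cp^{-2}$. The search takes $p^{2D}\mathrm{poly}(n,p)$ operations.*

Put $s=\min(a+D,m)$ for $0\le D\le m$. Since $n^*(\max(a,D))\le2n^*(s)$, the two theorems show that under (A1)–(A3) a sample of size $Cn^*(s)$ suffices in time $p^{O(D+1)}$.

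To show that this order is optimal, we consider the easier task of deciding whether $U$ contains anything besides the seeds $A_0=\{1,\dots,a\}$. Fix arbitrary class means for the seeds and compare two laws for the data.

- Under $Q$, we have $\Sigma=I$ and all other means are zero.
- Under $P$, the seeds belong to a component formed with $m-a$ randomly placed features. Its covariance matrix is $I+E$, where $E$ is the random matrix constructed in Appendix B.4. The added features have arbitrary prescribed class means of absolute value at most $\eta$. All remaining features are independent standard normal.

The matrix $E$ satisfies $\|E\|\le1/2$ and $|E_{ij}|\le4\sqrt{\lambda/m}$, and makes the component $\lambda$-connected. Both $Q$ and every model in the mixture $P$ satisfy (A1)–(A3).

A statistic has *degree at most $D$* if it is a sum of $Q$-square-integrable functions, each depending on the $a$ seed columns of the data and on at most $D$ other columns. These functions are otherwise arbitrary.

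**Theorem 3 (Optimality of the tradeoff).** *There are absolute constants $\lambda_0,c_0>0$ such that the following holds as $m\to\infty$. Let $1\le a\le m/2$, $p\ge m^4$, $0\le\lambda\le\lambda_0$, $n\eta^2\le c_0L$ and $s=\min(a+D,m)$.*

*(i) If $n\lambda\le c_0m\psi(s)$, then every statistic $f$ of degree at most $D$ satisfies*
$$|E_Pf-E_Qf|\le p^{-1/8}\{\operatorname{Var}_Q(f)\}^{1/2}.$$
*If moreover $s=m$, the total variation distance between $P$ and $Q$ is at most $p^{-1/8}$, so no method recovers $U$ consistently over (A1)–(A3).*

*(ii) If $\lambda>0$, $1\le D\le m/4$ and $n\ge Cn^*(s)$, then some statistic $f\ge0$ of degree at most $2D$ has $E_Qf^2\to0$ and $P(f\ge1)\to1$.*

**Remark.** In the range of Theorem 3, the minimax sample size is of order $(\sqrt{mL}+L)/\lambda$, whatever the number of seeds. The threshold for bounded degree is $n^*(a)$, which is larger by a factor of order $\sqrt{m/a}$ when $a\ge L$. The gap closes when a fixed fraction of $U$ is marginally detectable. By comparison, single covariances under $P$ reach the thresholding level $\sqrt{L/n}$ only when $n$ is of order $mL/\lambda$.

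When $\eta=0$ and $\lambda>0$, every added feature $j$ is almost surely JI. Indeed, for a nonzero mean difference $\delta$, the coefficient $(\Omega\delta)_j$ is a rational function of $E$ with nonzero linear term $-(E\delta)_j$.

We turn to classification. Let
$$\Delta^2=\min_{k\ne k'}(\mu_k-\mu_{k'})'\Omega(\mu_k-\mu_{k'}),\qquad R=K^{-1}\sum_kP(\widehat Y\ne k\mid Y=k),$$
where the probability includes the training data.

**Theorem 4 (Misclassification rate with pooled weak signals).**

*(i) Under the conditions of Theorem 1, or those of Theorem 2 together with (A2), rule (3) satisfies*
$$R\le C\{\Delta^{-2}+m/(n\Delta^4)+p^{-2}\}.$$

*(ii) Let $m,a,p,\lambda$ be as in Theorem 3, with $aL=o(n)$ and $(n+1)\lambda\le c_0(\sqrt{mL}+L)$. The case $\lambda=0$, where $\Sigma=I$, is included. The means in $P$ can be chosen so that all its models have $\Delta^2\ge c\,mL/n$, while every classifier has $R\ge1-1/K-o(1)$ on average over these models.*

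Below the minimax sample size, therefore, a separation of order $mL/n$ can be useless. Above it, any $\Delta^2$ of larger order than $1+\sqrt{m/n}$ gives a vanishing error. The sufficient condition of Li, Hong and Li (2019), for $m$ informative features, has $m/n$ in place of $\sqrt{m/n}$.

## 4 An example

Let $m=n^{1.4}$, $\log p=n^{0.05}$ and $\lambda=\lambda_0$, and use the law $P$ with the means from Theorem 4(ii). Every covariance between distinct features is $O(n^{-0.7})$, far below its standard error, and $\Delta^2$ is of order $n^{0.45}$. Table 1 lists what the theorems give.

**Table 1:** Three versions of the example

| Covariance | Seeds | Conclusion |
|---|---|---|
| $I+E$ | $a=n^{0.9}$ | $n^*(a)\asymp n^{0.975}$. Exact screening and vanishing error in $O(npm)$ operations. |
| $I+E$ | $a=n^{0.8}$ | $n^*(2a)\asymp n^{1.025}$. No statistic of degree at most $a$ separates $P$ from $Q$, but exhaustive search succeeds since $n^*(m)\asymp n^{0.725}$. |
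| $I$ | $a=n^{0.9}$ | No classifier does asymptotically better than guessing. |

The first and third rows have the same class means. With bounded eigenvalues, correlation changes $\Delta^2$ by at most a constant factor, which is the usual argument for ignoring it (Bickel and Levina, 2004). Here it decides between guessing and vanishing error, because it reveals which features should be pooled.

## 5 Discussion

For $s<m$, the lower bound concerns statistics of limited degree. Reading it as a bound on all algorithms with comparable running time requires a low-degree conjecture of the kind discussed by Kunisky (2024), which we do not prove.

The rates are worst-case over (A1)–(A3). Sparse components with strong edges can be recovered by thresholding at sizes far beyond those covered here, so the two approaches are complementary. We identify the features in $U$ but do not estimate their discriminant coefficients, for which the known minimax theory requires a sample larger than the number of informative features (Cai and Zhang, 2019).

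The proofs use normality, bounded eigenvalues and exact independence between components. We have not optimized the constants or studied the procedures numerically.

## References

Alon, N., Krivelevich, M., and Sudakov, B. (1998). Finding a large hidden clique in a random graph. *Random Structures & Algorithms* **13**, 457–466.

Arias-Castro, E., Bubeck, S., and Lugosi, G. (2015). Detecting positive correlations in a multivariate sample. *Bernoulli* **21**, 209–241.

Bickel, P. and Levina, E. (2004). Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations. *Bernoulli* **10**, 989–1010.

Bickel, P. and Levina, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* **36**, 2577–2604.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

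Bühlmann, P., Rütimann, P., van de Geer, S., and Zhang, C.-H. (2013). Correlated variables in regression: clustering and sparse estimation. *J. Statist. Plann. Inference* **143**, 1835–1858.

Bunea, F., Giraud, C., Luo, X., Royer, M., and Verzelen, N. (2020). Model assisted variable clustering: minimax-optimal recovery and algorithms. *Ann. Statist.* **48**, 111–137.

Caffarelli, L. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* **214**, 547–563.

Cai, T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* **19**, 2359–2388.

Cai, T. and Zhang, L. (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *J. R. Statist. Soc. B* **81**, 675–705.

Chan, Y.-B. and Hall, P. (2009). Scale adjustments for classifiers in high-dimensional, low sample size settings. *Biometrika* **96**, 469–478.

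Devijver, E. and Gallopin, M. (2018). Block-diagonal covariance selection for high-dimensional Gaussian graphical models. *J. Amer. Statist. Assoc.* **113**, 306–314.

Dewaskar, M., Palowitch, J., He, M., Love, M., and Nobel, A. (2023). Finding groups of cross-correlated features in bi-view data. *J. Mach. Learn. Res.* **24**; arXiv:2009.05079.

Ding, Y., Kunisky, D., Wein, A., and Bandeira, A. (2024). Subexponential-time algorithms for sparse PCA. *Found. Comput. Math.* **24**, 865–914.

Fan, Y., Jin, J., and Yao, Z. (2013). Optimal classification in sparse Gaussian graphic model. *Ann. Statist.* **41**, 2537–2571.

Holtzman, G., Soffer, A., and Vilenchik, D. (2020). A greedy anytime algorithm for sparse PCA. *Proc. Conference on Learning Theory.*

Hopkins, S. (2018). *Statistical Inference and the Sum of Squares Method.* PhD thesis, Cornell University.

Ingster, Y., Pouet, C., and Tsybakov, A. (2009). Classification of sparse high-dimensional vectors. *Phil. Trans. R. Soc. A* **367**, 4427–4448.

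Kunisky, D. (2024). Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing. arXiv:2403.07862.

Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. *Ann. Statist.* **40**, 908–940.

Li, Y., Hong, H. G., and Li, Y. (2019). Multiclass linear discriminant analysis with ultrahigh-dimensional features. *Biometrics* **75**, 1086–1097.

Mazumder, R. and Hastie, T. (2012). Exact covariance thresholding into connected components for large-scale graphical lasso. *J. Mach. Learn. Res.* **13**, 781–794.

Moryoussef, G. and Kipnis, A. (2026). Multiclass classification with rare useful features: fundamental limits and the optimality of diversity pursuit higher criticism thresholding. arXiv:2611.02255.

Ramdas, A., Isenberg, D., Singh, A., and Wasserman, L. (2016). Minimax lower bounds for linear independence testing. arXiv:1601.06259.

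Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

## Appendix A: Technical conditions

Let $1\le a\le m\le p$ and $0<\lambda\le1$. The value $\lambda=0$ is allowed only in Theorems 3(i) and 4(ii).

**(A1)** The classes are Gaussian with common covariance $\Sigma$, $\min_kn_k\ge c_1n$, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.

**(A2)** $|U|\le m$, and there is a set $A_0$ of $a$ seeds such that $W(A,U\setminus A)\ge\lambda|A||U\setminus A|/m$ whenever $A_0\subseteq A\subseteq U$.

**(A3)** Every connected component of $\Sigma$ has at most $m$ features and satisfies (1).

Condition (A1) implies $K\le1/c_1$. Condition (A2) allows $U$ to have several components, and forces each of them to contain a seed from $A_0$. If $(A,B)$ splits a union of components, then $\Omega_{AB}=-\Omega_{A}\Sigma_{AB}\Sigma_{B}^{-1}$. Hence (A2) and (A3) could equally be stated for $\Omega$, changing $\lambda$ by a factor of at most $\kappa^4$.

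## Appendix B: Proofs

### B.1 Preliminaries

Let $G$ be a standard Gaussian vector and $t>0$. We use three standard facts (Boucheron et al., 2013; Vershynin, 2018).

**(F1)** If $f$ is $\ell$-Lipschitz, then $E\exp[x\{f(G)-Ef(G)\}]\le\exp(x^2\ell^2/2)$ for all real $x$. Also, $f(G)$ exceeds its mean, or its median, by more than $\ell\sqrt{2t}$ with probability at most $e^{-t}$. The first bound remains true when $G$ is conditioned on a convex set with nonempty interior, because that law is a 1-Lipschitz image of the standard Gaussian law (Caffarelli, 2000).

**(F2)** For fixed $T$, $\|Z_T\|\le\sqrt\kappa(\sqrt N+\sqrt{|T|}+\sqrt{2t})$ with probability at least $1-e^{-t}$.

**(F3)** For a fixed square matrix $H$, $|G'HG-\operatorname{tr}H|\le C(\|H\|_F\sqrt t+\|H\|t)$ with probability at least $1-2e^{-t}$.

Applying (F3) to a block diagonal matrix with $N$ equal blocks shows that, for fixed $M$,
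$$|\langle M,S_{AB}-\Sigma_{AB}\rangle|\le C\{\|M\|_F\sqrt{t/N}+\|M\|t/N\} \tag{4}$$
with probability at least $1-2e^{-t}$.

In the proofs of upper bounds we have $n\ge Cn^*(m)$, so we may assume $N\ge n/4$ and $N\ge6(\sqrt{mL}+L)$. By (F2) with $t=N/2$, a fixed set is then regular with probability at least $1-p^{-3}$.

**Lemma 1.** *Fix disjoint nonempty sets $A,B$ with $|A\cup B|\le m$, and an integer $b\ge1$. Outside an event of probability $5p^{-8b}$, regularity of $A\cup B$ implies*
$$|\widehat W(A,B)-W(A,B)|\le W(A,B)/2+\epsilon .$$
*Here one may take $\epsilon=C_2|B|h(|A|)$ if $b=\min(|A|,|B|)$, and $\epsilon=C_2\,b\,h(m)$ if $b\ge|B|$. The constant $C_2$ depends only on $\kappa$.*

*Proof.* Put $T=A\cup B$, $\rho=8\kappa(1+|T|/N)$, $t=8bL$ and $W=W(A,B)$. Write $Z_T=G\Sigma_T^{1/2}$, where $G$ has independent standard normal entries, and let $f(G)=\|S_{AB}-\Sigma_{AB}\|_F$. Then $Ef^2\le2\kappa^2|A||B|/N$.

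On the set where $T$ is regular, $\|Z_T\|\le\sqrt{N\rho}$, so $f$ is $2\sqrt{\kappa\rho/N}$-Lipschitz there. Extend $f$ from this set to the whole space with the same Lipschitz constant. The set has probability at least $3/4$, so by Markov's inequality the extension has median at most $(8\kappa^2|A||B|/N)^{1/2}$. By (F1), outside an event of probability $e^{-t}$, regularity implies
$$\|S_{AB}\|_F\le\sqrt W+C\{(|A||B|+\rho t)/N\}^{1/2},\qquad\|S_{AB}\|\le\rho .$$

Next,
$$\widehat W(A,B)-W=\langle\Sigma_{AB},S_{AB}-\Sigma_{AB}\rangle+\langle S_{AB},\widetilde S_{AB}-\Sigma_{AB}\rangle .$$
Apply (4) to the first term, and conditionally on $Z$ to the second. Outside a further event of probability $4e^{-t}$, the absolute value of the sum is at most
$$C\{\sqrt{Wt/N}+(\sqrt{|A||B|t}+\rho t)/N\}\le\frac W2+\frac CN\Big\{\sqrt{|A||B|bL}+bL+\frac{b|T|L}{N}\Big\}.$$
If $b=\min(|A|,|B|)$, use $b\le|B|$, $b|T|\le2|A||B|$ and $|A|L/N\le\sqrt{|A|L}$. If $b\ge|B|$, use $|A|,|T|\le m$ and $mL/N\le\sqrt{mL}$. ∎

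### B.2 Proof of Theorem 1

**Lemma 2.** *Let $V$ be a union of components with $|V|\le m$, and fix a nonempty $A_1\subseteq V$. Suppose that*
$$W(A,V\setminus A)>4C_1|V\setminus A|\,h(|A|)\qquad\text{whenever }A_1\subseteq A\subsetneq V. \tag{5}$$
*If $C_1$ is large enough, then $\mathrm{Grow}(A_1)=V$ with probability at least $1-Cp^{-3}$.*

*Proof. No feature outside $V$ is admitted.* For $A\subseteq V$ of size $r$, let $H_A=Z_A\widetilde Z_A'$ and $g=r\log(em/r)$. There are at most $e^g$ sets of size $r$, and
$$r\le g\le\min(2rL,\,2\sqrt{rm}).$$
Use (F2) with $t=g+4L$ and a union bound. With probability at least $1-Cp^{-3}$, all such $A$ satisfy $\|Z_A\|^2,\|\widetilde Z_A\|^2\le C(N+g)$. The case $r=1$ bounds the column norms, so also $\|Z_A\|_F^2\le CNr$.

Given $Z$, the norm $\|H_A\|_F$ has second moment at most $\kappa N\|Z_A\|_F^2$. It is also $\sqrt\kappa\|Z_A\|$-Lipschitz in the standard Gaussian matrix underlying $\widetilde Z_A$. By (F1) and the same union bound, with probability at least $1-Cp^{-3}$ all $A\subseteq V$ satisfy
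$$\|H_A\|_F^2\le C\{N^2r+(N+g)(g+L)\}\le CN^2r,$$
$$\|H_A\|L\le C(N+g)L\le CN(L+\sqrt{rL}).$$
In both lines we used the bounds on $g$ and $N\ge\sqrt{mL}+L$.

Consider the restricted run of Grow that may admit only features of $V$. It visits at most $m$ sets, all determined by $(Z_V,\widetilde Z_V)$. For $j\notin V$,
$$\widehat W(A,\{j\})=z_j'H_A\widetilde z_j/N^2,$$
where the columns $z_j$ and $\widetilde z_j$ are independent $N(0,\Sigma_{jj}I)$ vectors, independent of $(Z_V,\widetilde Z_V)$. Apply (F3) conditionally with $t=5L$, and sum over the at most $p^2$ pairs of a visited set and a feature. With probability at least $1-Cp^{-3}$, every such score is at most $Ch(|A|)$. If $C_1$ exceeds this constant, the actual run coincides with the restricted run.

*The run does not stop early.* At most $2p^b$ ordered splits of $V$ have a smaller side of size $b$. Hence, with probability at least $1-Cp^{-3}$, the set $V$ is regular and the first form of Lemma 1 holds for all its splits. Take $C_1\ge C_2$. Then (5) gives
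$$\sum_{j\in V\setminus A}\widehat W(A,\{j\})=\widehat W(A,V\setminus A)>|V\setminus A|\,C_1h(|A|)$$
whenever $A_1\subseteq A\subsetneq V$. So at least one feature is admitted at each step until $A=V$. ∎

Each difference of class sample means has variance at most $2\kappa/(c_1n)$. With probability at least $1-Cp^{-3}$, all of them are within $\tau$ of their expectations, and then $A_0\subseteq\widehat A\subseteq U$. Since $\widehat A$ is independent of $(Z,\widetilde Z)$, we may condition on it.

The ratio $h(r)/r=\psi(r)/N$ decreases in $r$. Thus (A2) implies (5) with $V=U$ and $A_1=\widehat A$ as soon as $N>4C_1n^*(a)$, and Lemma 2 gives $\widehat U=U$. Each admitted feature requires one row of $S$ and one row of $\widetilde S$, which cost $O(np)$ operations. ∎

### B.3 Proof of Theorem 2

Take $n$ large enough that $N>4C_1n^*(D)$ and $C_2h(m)<\lambda/40$. The latter is possible because $h(m)\le\lambda n^*(D)/N$.

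*Every component is retained.* Components of size at most $D$ are listed directly. In each larger component, fix a subset of size $D$ and apply Lemma 2. With probability at least $1-Cp^{-2}$, all components are listed and regular, and Lemma 1 holds for all their splits. For a split $(A,B)$ of a component $\mathcal C$ with $|B|\le|A|$, we have $|B|\le2|A||B|/|\mathcal C|$. Therefore
$$\widehat W(A,B)\ge\frac{\lambda|A||B|}{2|\mathcal C|}-C_2|B|h(m)\ge\frac{\lambda|A||B|}{4|\mathcal C|},$$
which implies (2).

*A uniform bound for false splits.* For $b\ge1$, consider the sets of size at most $m$ of the form $T=(\mathcal C\setminus J)\cup B_1$, where $\mathcal C$ is a component, $J\subseteq\mathcal C$ has $|J|\le b$, and $B_1$ consists of $b$ features outside $\mathcal C$. The number of choices of $(\mathcal C,J,B_1)$ and of a subset $B\subseteq B_1$ is at most $p\cdot2p^b\cdot p^b\cdot2^b\le p^{5b}$. By the second form of Lemma 1, with probability at least $1-Cp^{-3}$,
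$$|\widehat W(T\setminus B,B)|\le C_2\,b\,h(m) \tag{6}$$
for all $b$ and all such choices with $T$ regular and $W(T\setminus B,B)=0$.

*Only components are output.* Suppose the sets output so far are components, and let $T$ be the next one. Every component that meets $T$ is retained and still available, so its size is at most $|T|$. If $T$ meets only one component, it therefore equals that component.

Otherwise, let $T_1,\dots,T_q$ be the nonempty intersections of $T$ with components, where $q\ge2$ and $T_1=T\cap\mathcal C$ is the largest. Put $B_1=T\setminus T_1$ and $b=|B_1|$. Then $|\mathcal C\setminus T|\le|T|-|T_1|=b$, so (6) applies whenever $B$ is a union of some of $T_2,\dots,T_q$.

For $i\ge2$ we have $|T_i|\le|T|/2$. Applying (2) with $T^*$ equal to the component containing $T_i$, and summing, gives
$$\sum_{i\ge2}\widehat W(T_i,T\setminus T_i)\ge\lambda b/8. \tag{7}$$
Let $x=\widehat W(T_1,B_1)$ and $y=\sum_{2\le i<i'}\widehat W(T_i,T_{i'})$. The left side of (7) equals $x+2y$. Now form $B$ by including each of $T_2,\dots,T_q$ independently with probability $1/2$. The average of $\widehat W(T\setminus B,B)$ is $(x+y)/2$. By (6),
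$$x+2y=4\cdot\tfrac12(x+y)-x\le5C_2\,b\,h(m)<\lambda b/8,$$
which contradicts (7). By induction, the output is the partition into components.

Under (A2), the components that meet $\widehat A$ are exactly those of $U$ on the event $A_0\subseteq\widehat A\subseteq U$. Finally, the list has $O(p^D)$ members and step 2 examines pairs of them, which gives the running time. ∎

### B.4 Proof of Theorem 3

**Construction of $E$.** Call a pair $i<j$ in $\{1,\dots,m\}$ *free* if $j>a$. Let $\omega^2=16\lambda/m$. For free pairs, put $E_{ij}=E_{ji}=\omega\xi_{ij}$, where the $\xi_{ij}$ are independent standard normal variables conditioned on $[-1,1]$. All other entries are zero.

A symmetric $m\times m$ matrix with independent centered entries bounded by $\omega$ has norm at most an absolute constant times $\omega\sqrt m$, with probability at least $1-4e^{-m}$ (Vershynin, 2018, Corollary 4.4.8). For small enough $\lambda_0$, therefore, $\|E\|\le1/2$ with probability tending to one.

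Suppose a split $(A,B)$ of $\{1,\dots,m\}$ has $a_1$ and $a_2$ seeds on its two sides. It separates $a_1a_2$ pairs of seeds, and at least $\min(a_1,a_2)(m-a)\ge a_1a_2$ free pairs. So the number $q$ of free pairs it separates is at least $|A||B|/2$. Since $E\xi_{ij}^2>1/4$, Hoeffding's inequality shows that
$$W(A,B)\ge\omega^2q/8\ge\lambda|A||B|/m$$
except with probability $e^{-q/32}$. If the smaller side has size $b$, then $q\ge bm/4$. As $\sum_{b\ge1}m^be^{-bm/128}\to0$, condition (1) holds with probability tending to one.

Let $\pi_0$ be the law of $E$ conditioned on $\|E\|\le1/2$, and let $\pi$ be $\pi_0$ further conditioned on (1). For large $m$, $d\pi/d\pi_0\le2$. Under $P$, we draw $E$ from $\pi$ and place the indices $a+1,\dots,m$ by an independent uniform injection $\sigma$ into $\{a+1,\dots,p\}$.

**Lemma 3.** *Let $E$ and $\widetilde E$ be independent with law $\pi_0$. Let $F$ and $\widetilde F$ be their principal submatrices on a fixed index set containing $q$ free pairs. With $\theta=n\omega^2$,*
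$$E\det(I-F\widetilde F)^{-n/2}\le\exp\{6q\min(\theta,\theta^2)\}.$$

*Proof.* We have $\|F\widetilde F\|\le1/4$ and $\|F\|_F^2,\|\widetilde F\|_F^2\le2q\omega^2$. Put $\Psi=\log\det(I-F\widetilde F)$. The power series of the logarithm gives
$$|\Psi|\le\tfrac43\|F\|_F\|\widetilde F\|_F\le\tfrac83q\omega^2,$$
which proves the bound with $\theta$.

For the bound with $\theta^2$, differentiate:
$$d\Psi=-\operatorname{tr}\{(I-F\widetilde F)^{-1}(dF\,\widetilde F+F\,d\widetilde F)\}.$$
Hence $|d\Psi|\le\frac43\sqrt{2q}\,\omega(\|dF\|_F+\|d\widetilde F\|_F)$, where $\|dF\|_F\le\sqrt2\,\omega\|d\xi\|$. So $\Psi$ is $\ell$-Lipschitz in $(\xi,\widetilde\xi)$ with $\ell=4\sqrt q\,\omega^2$. The pair $(\xi,\widetilde\xi)$ is a standard Gaussian vector conditioned on a convex set, so (F1) applies.

It remains to bound $E\Psi$ from below. By the Cauchy–Binet formula, independence and symmetry of the matrices,
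$$E\det(I-F\widetilde F)=\sum_{r\ge0}(-1)^r\sum_{|A|=|B|=r}(E\det F_{AB})^2 .$$
Since $F$ and $-F$ have the same law, the terms with odd $r$ vanish. The term $r=0$ equals one and the others are nonnegative. Thus $1\le Ee^\Psi\le\exp(E\Psi+\ell^2/2)$, so $-E\Psi\le\ell^2/2$. A second application of (F1) gives
$$Ee^{-n\Psi/2}\le\exp(n\ell^2/4+n^2\ell^2/8)\le\exp(6q\theta^2).\qquad∎$$

**Proof of part (i).** We use the Hoeffding decomposition, as in Kunisky (2024). Subtract the seed means, which are the same under $P$ and $Q$. Under $Q$ the data columns are independent. Let $\mathbb E_j$ integrate out column $j$, and for $B\subseteq\{a+1,\dots,p\}$ put
$$\Pi_B=\prod_{j\in B}(1-\mathbb E_j)\prod_{j>a,\,j\notin B}\mathbb E_j .$$
These are mutually orthogonal projections of $L^2(Q)$ that sum to the identity. A statistic of degree at most $D$ has $\Pi_Bf=0$ for $|B|>D$.

Let $\Lambda=dP/dQ$. The seed block of $E$ is zero, so the seed columns have the same law under $P$ and $Q$, and $\Pi_\emptyset\Lambda=1$. By the Cauchy–Schwarz inequality, with norms in $L^2(Q)$, it suffices to prove
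$$\sum_{1\le|B|\le D}\|\Pi_B\Lambda\|^2\le p^{-1/4}. \tag{8}$$

Write $\Lambda$ as the average over $\sigma$ of the likelihood ratios $\Lambda_\sigma$, and let $|B|=b$. Then $\Pi_B\Lambda_\sigma=0$ unless $B$ lies in the image of $\sigma$. This has probability at most $(m/p)^b$, and requires $b\le m-a$. In that case $\|\Pi_B\Lambda_\sigma\|^2$ is at most the second moment under $Q$ of the likelihood ratio of the columns $A_0\cup B$. Call the largest such second moment $M_b$.

To bound $M_b$ we use a standard Gaussian integral (compare Cai and Ma, 2013). Let $\phi_{v,\Gamma}$ denote the $N(v,\Gamma)$ density, and put $H=(I+F)^{-1}+(I+\widetilde F)^{-1}-I$, so that $H\succeq I/3$. Completing the square gives
$$\int\frac{\phi_{v,I+F}\,\phi_{v,I+\widetilde F}}{\phi_{0,I}}
=\det(I-F\widetilde F)^{-1/2}\exp\{v'(H^{-1}+I)v/2\}
\le\det(I-F\widetilde F)^{-1/2}e^{2\|v\|^2}.$$
Each observation has $\|v\|^2\le b\eta^2$, and the number of free pairs is at most $b(a+b)\le bs$. Lemma 3 and $d\pi/d\pi_0\le2$ yield
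$$M_b\le4\exp\{6bs\min(\theta,\theta^2)+2bn\eta^2\}.$$

Take $c_0=1/1600$. Then $\theta\le16c_0\psi(s)$. Treating the cases $L\le s$ and $L>s$ separately gives $\min(\theta,\theta^2)\le32c_0L/s$. Hence $M_b\le4p^{194c_0b}\le4p^{b/8}$. There are at most $p^b$ sets $B$ of size $b$, so the left side of (8) is at most
$$\sum_{b\ge1}(m^2/p)^b\,4p^{b/8}\le4\sum_{b\ge1}p^{-3b/8}\le p^{-1/4}$$
for large $p$.

If $s=m$, every nonzero $\Pi_B\Lambda$ with $B\neq\emptyset$ appears in (8). Then $\|\Lambda-1\|\le p^{-1/8}$, which bounds the total variation distance. A consistent estimator of $U$ would distinguish $P$ from $Q$ through the event $\widehat U\ne A_0$, so none exists. ∎

**Proof of part (ii).** Here $s=a+D$. Let $f$ count the ordered pairs $(B_0,B)$ of disjoint sets of $D$ non-seed features such that $A_0\cup B_0\cup B$ is regular and
$$\widehat W(A_0\cup B_0,B)>C_2Dh(s).$$
This statistic has degree at most $2D$. Under $Q$, Lemma 1 shows that each of the at most $p^{2D}$ pairs is counted with probability at most $5p^{-8D}$. Hence $E_Qf^2\le5p^{-4D}$.

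Fix a model in $P$ and let $J=U\setminus A_0$, so that $|J|\ge m/2$. By (1), $W(A_0,J)\ge\lambda a/2$, and $W(U\setminus\{j\},\{j\})\ge\lambda/2$ for every $j\in J$. For uniformly random disjoint $D$-subsets $B_0,B$ of $J$, the average of $W(A_0\cup B_0,B)$ is therefore at least
$$\max\Big\{\frac Dm\cdot\frac{\lambda a}2,\ \frac{D^2}{m^2}\cdot\frac{\lambda m}4\Big\}\ge\frac{\lambda Ds}{8m}.$$
Fix a pair that attains this bound. If $N>32C_2n^*(s)$, Lemma 1 shows that this pair is counted with probability at least $1-Cp^{-3}$. ∎

### B.5 Proof of Theorem 4

*Part (i).* Since $\widehat U=U$ with probability at least $1-Cp^{-2}$, it suffices to analyze rule (3) on the fixed set $U$. Restrict all vectors to $U$. For a new observation from class $k$, write $X=\mu_k+e$, $\overline X^{(l)}=\mu_l+e_l$ and $\delta=\mu_k-\mu_l$. For $l\ne k$,
$$d_l-d_k=\|\delta\|^2+2\delta'(e-e_l)-2e'(e_l-e_k)+\Big\{\|e_l\|^2-\frac{\operatorname{tr}S_U}{n_l}\Big\}-\Big\{\|e_k\|^2-\frac{\operatorname{tr}S_U}{n_k}\Big\}.$$
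All terms after the first have mean zero. Since $\operatorname{tr}\Sigma_U^2\le\kappa^2m$, their sum has variance at most $C(\|\delta\|^2+m/n)$. Also $\|\delta\|^2\ge\Delta^2/\kappa$. Chebyshev's inequality and a union bound over $l$ complete the proof.

*Part (ii).* In class $k$, give each seed the mean $3k\tau$ and each added feature the mean $k\eta/K$, where $(n+1)\eta^2=c_0L$. Every model in $P$ then has
$$\Delta^2\ge\tfrac23(m-a)\eta^2/K^2\ge c\,mL/n .$$

Treat the new observation, with any fixed label, as observation $n+1$. The proof of Theorem 3(i) holds for arbitrary labels. With $s=m$, it shows that the joint laws of the training data and the new observation under $P$ and $Q$ differ by $o(1)$ in total variation.

Under $Q$, the new observation is independent of the training data, and its class means are at squared distance at most $9K^2a\tau^2=O(aL/n)=o(1)$ from one another. Its $K$ class-conditional laws therefore differ by $o(1)$ in total variation. Every classifier has $R\ge1-1/K-o(1)$ under $Q$, and hence also under $P$. ∎
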